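# BOOTSTRAPPING ACROSS DELETED STEPS: A CRITIC CAN REVERSE ALIGNMENT-BASED CREDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Episode Alignment (DEAL) trains a policy on the productive steps of its successes and the wasted steps of its failures. On a chain of $N$ subgoals, its critic-free update provably favors productive actions after a constant number of episodes. Its main experiments, however, use PPO with advantages bootstrapped along the selected steps. We show that the guarantee does not extend to this update, even on the same chain, with ideal alignment and a tabular critic fitted to convergence.

Fix a discount $\gamma<1$ and a trace parameter $\lambda<1$. Suppose every subgoal has advance probability $p$, success is uncertain, and the critic has one value per subgoal. On long chains, large batches then reinforce **pausing** at almost every subgoal if $p>\gamma/(1+\gamma)$, and advancing if $p<\gamma/(1+\gamma)$. For $p\ge\frac12$ and large enough batches, PPO that refits this critic and maximizes its clipped objective on each batch needs $e^{\Omega(N)}$ episodes. A constant number suffices if either selection or bootstrapping is removed.

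Small steps also fail. On long chains with a fixed number $S\ge2$ of spare steps, the expected gradient flow takes near-perfect policies to arbitrarily low success, even with a critic that sees the whole history. Finally, the largest $1-\lambda$ for which the update never points the wrong way is $\Theta(\gamma^N)$. Giving failures zero targets restores the correct direction for every $\lambda$.

## 1 INTRODUCTION

A final success-or-failure reward says little about individual actions. DEAL (Anonymous, 2027) extracts step-level information by aligning each episode with the shortest success seen in the same scene. It keeps the productive steps of successes and the wasted steps of failures. In a tabular chain, under the assumptions of that work, the resulting critic-free update never makes a productive action less likely. It needs a constant number of episodes to reinforce that action, where mean-centered outcome credit needs a number linear in the length of the chain.

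The update behind DEAL's main experiments is different. It joins the selected steps into a shorter sequence and runs generalized advantage estimation (GAE; Schulman et al., 2016) and PPO (Schulman et al., 2017) on that sequence. The original analysis explicitly leaves learned critics out. *Does the constant-episode guarantee survive when a critic bootstraps along the selected steps?*

It does not. Once a failure's productive steps are deleted, each pause is followed directly by the next pause, which may lie many subgoals ahead. The first pause inherits that progress and pays for only one step of discount. The better the policy, the longer these apparent shortcuts become.

Our results concern the pause-only chain, ideal alignment and converged tabular critics. Our contributions:

**(i) A sharp threshold for the direction of credit.** With equal advance probabilities, uncertain success and one value per subgoal, the large-batch update on long chains changes sign at $p=\gamma/(1+\gamma)$, for every $\lambda<1$. The whole range $p\ge\frac12$ covered by the critic-free guarantee is on the wrong side.

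**(ii) An exponential lower bound.** In that range, with large enough batches and exact optimization on each, selection alone and bootstrapping alone each need $O(1)$ episodes. Together they need $e^{\Omega(N)}$.

**(iii) Collapse without sampling noise or large steps.** On long chains with a fixed number of spare steps, the expected gradient flow can start above 99% success and fall below 1%.

**(iv) The order of safe bootstrapping, and a repair.** For fixed $\gamma$, the direction is guaranteed only up to $1-\lambda=\Theta(\gamma^N)$. With zero targets on failures, it is guaranteed for every $\lambda$.

## 2 RELATED WORK

**Step-level credit from references.** The closest work is Appendix E of Anonymous (2027), whose model and selection rule we use. Fu et al. (2026) reward progress toward points of a reference solution and prove gains in signal-to-noise ratio. Jia et al. (2025) show that, under coverage assumptions, outcome supervision is statistically no harder than process supervision up to polynomial factors in the horizon. Our lower bound concerns a specific update, which does exponentially worse with step labels than without them.

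**Harm from bootstrapping.** Classical divergence examples rely on function approximation (Baird, 1995). Ettorre et al. (2026) inject value errors and observe that local credit can become worse than outcome credit. Wei et al. (2026) find empirically that GRPO often overtakes heavily bootstrapped PPO at large batch sizes. Our critics are tabular and converge, and one of our examples fails even with the true value function. Length-adaptive GAE takes $1-\lambda$ inversely proportional to the horizon (Yue et al., 2025), which is far above the safe scale found here.

**Biased and slow policy gradients.** Nota & Thomas (2020) show that a common mismatch in discounting can lead to a pessimal policy. Paster et al. (2022) show that conditioning on good outcomes fails in stochastic environments. Li et al. (2021) construct problems on which exact softmax policy gradient takes exponential time. Our chain has deterministic transitions, and advancing is optimal for both the discounted and the undiscounted objective.

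Two known ideas guide our analysis. Batch temporal-difference learning evaluates the model implied by its data (Sutton, 1988), and a multi-step transition should be discounted by its duration (Sutton et al., 1999).

## 3 LEARNING WITH A CRITIC ON SELECTED STEPS

### 3.1 SETUP AND OVERVIEW

The policy must complete $N$ subgoals in order within $T=N+S$ steps. At subgoal $k$ it advances with probability $p_k$ and otherwise pauses. The outcome is $y\in\{0,1\}$.

Number an episode's selected steps $1,\dots,K$, and let $v_i$ be the critic's value at selected step $i$. DEAL's advantage (Anonymous, 2027, Eq. 2), with the success reward scaled to one, is $G_i-v_i$, where

$$G_K=y,\qquad G_i=\alpha v_{i+1}+\beta G_{i+1},\qquad \alpha=\gamma(1-\lambda),\quad \beta=\gamma\lambda. \tag{1}$$

The critic is regressed on the targets $G_i$ of the selected steps. We study the fixed point of this regression. The *level critic* has one value per subgoal, and the *history critic* has one value per complete history.

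### 3.2 WHY A PAUSE LOOKS LIKE A SHORTCUT

Let every $p_k=p$. In a selected success, an advance gains one subgoal and pays one discount. In a selected failure, a pause gains $J$ subgoals and pays one discount, where $\Pr(J=j)=(1-p)p^j$ away from the step limit.

If each subgoal multiplies the value by $1/\gamma$, the pause looks better exactly when $\mathbb E\,\gamma^{1-J}>1$. This is equivalent to $p>\gamma/(1+\gamma)$. The fitted critic does not grow at rate $1/\gamma$, because it learns from the shortcuts too. Theorem 1 shows that the threshold is nevertheless exact.

## 4 RESULTS

**Proposition 1 (Informal).** *Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$. Start with a common advance probability $p\in[\frac12,1)$ and a success probability tending to some $q_0\in(0,1)$. In each round, refit the level critic and move to the nearest maximizer of PPO's clipped objective. For long chains and any batch size above a constant, Table 1 holds with high probability.*

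Table 1: The same chain, initial policy and optimizer under three credit rules (Theorem 2).

| Credit rule | Success after one round | Episodes to reach success near 1 |
|---|---|---|
| GAE on all steps | $1-e^{-\Omega(N)}$ | one batch |
| Selected steps, no bootstrapping on failures | $1-e^{-\Omega(N)}$ | one batch |
| GAE on selected steps | $e^{-\Omega(N)}$ | $e^{\Omega(N)}$ |

**Small steps and a stronger critic.** Theorem 3 follows the exact expected gradient with infinitesimal steps, using either critic. It fixes $S\ge2$ and starts every subgoal with pause probability $\mu/N$. For $S=2$ and $\mu=0.4$, initial success exceeds 99% on long chains. If the chain is long enough, success later falls below any prescribed positive level.

**How much bootstrapping is safe.** Theorem 4 shows that no batch discourages advancing when $1-\lambda\le(1-\gamma)^3\gamma^N/4$. It also gives an example whose expected update discourages advancing when $1-\lambda>28\gamma^{N-3}$. If only the first subgoal is learned and $\lambda<1$ is fixed, success in that example becomes and stays exponentially small.

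## 5 CONCLUSION

Correct labels do not ensure correct credit. In the chain used to justify DEAL, bootstrapping across deleted steps credits their progress to the preceding pause, and this can turn a constant episode count into an exponential one. Setting $\lambda=1$ on failures restores the direction of the update for both tabular critics and needs no extra data.

## A LIMITATIONS

Our results contradict neither the critic-free theorems of Anonymous (2027) nor its experiments, which train neural critics for a few epochs per round.

The batch and chain sizes required in Theorems 1–3 are not explicit. Theorem 2 refits the critic on each batch, so a batch without successes makes no update. A critic carried over between rounds might recover sooner. Theorem 3 proves a collapse but does not claim that it is permanent. We prove permanent failure only when a single subgoal is learned (Theorem 4(c)).

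## B WHY A CRITIC REVERSES THE CREDIT: A TABULAR ANALYSIS

After fixing the model, we determine the direction of the update (Theorem 1) and its cost in episodes (Theorem 2). We then treat infinitesimal steps (Theorem 3) and trace parameters near one (Theorem 4).

### B.1 SETTING

Throughout, $\gamma\in(0,1)$ and $\lambda\in[0,1]$. We write $\omega=\alpha/(1-\beta)$, so that $\omega\le\gamma$.

**Definition 1 (Pause chain).** An episode starts at level 1. At level $k\le N$ it advances to level $k+1$ with probability $p_k=1/(1+e^{-\vartheta_k})$ and pauses with probability $\bar p_k=1-p_k$. We allow the limiting value $p_k=1$. The episode ends at level $N+1$, which is a success, or after $T=N+S$ steps.

Without the step limit, the pause counts $L_k$ are independent, with $\Pr(L_k=l)=\bar p_k^{\,l}p_k$. Success means $\sum_kL_k\le S$. Its probability $q$ is nondecreasing in each $p_k$. A history is *live* if it contains at most $S$ pauses, and *doomed* otherwise.

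**Definition 2 (Selection).** A success keeps its $N$ advances. A failure keeps its pauses before step $T$. It keeps step $T$, whatever the action, exactly when step $T-1$ was a pause.

By Theorem 1 of Anonymous (2027), this is what DEAL selects when the reference has no pauses and different levels have distinct features. *Without selection* means that every step is kept.

**Definition 3 (Critic and update).** Let $\hat{\mathbb E}$ be the average over $B$ independent episodes, or the expectation if $B=\infty$. A *cell* is a level for the level critic and a history for the history critic. The *weight* of a set of selected steps is the $\hat{\mathbb E}$-average of their number per episode, and their *total target* is averaged in the same way.

The critic's value on a cell equals the mean target (1) of the selected steps in that cell, or zero if there are none. The update direction is

$$g_k=\hat{\mathbb E}\sum_{i\text{ at level }k}(G_i-v_i)\big(\mathbf 1\{i\text{ advances}\}-p_k\big).$$

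Up to a positive factor common to all $k$, this is the gradient of PPO's objective at the collecting policy. The *repaired* rule sets $G_i=0$ throughout failures. It coincides with (1) when $\lambda=1$.

**Lemma 1 (The critic and the gradient).** *The critic exists, is unique and takes values in $[0,1]$. It vanishes if the batch has no success, and the history critic vanishes on doomed histories. Moreover,*

$$g_k=\hat{\mathbb E}\sum_{\text{selected advances at }k}(G_i-v_i)=\hat{\mathbb E}\sum_{\text{selected pauses at }k}(v_i-G_i), \tag{2}$$

*and the same identities hold for each cell's contribution. In particular, the repaired rule has $g_k\ge0$ for every policy and batch.*

*Proof.* Unrolling (1) gives

$$G_i=\sum_{l=1}^{K-i}\alpha\beta^{l-1}v_{i+l}+\beta^{K-i}y. \tag{3}$$

The map from values to mean targets therefore preserves $[0,1]$ and is an $\omega$-contraction in the maximum norm. Without successes, zero is its fixed point. The same holds for its restriction to doomed histories, which lead only to doomed histories.

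At the fixed point, advantages sum to zero in each cell. This removes the term containing $p_k$ and gives (2). Under the repaired rule, every selected pause has $G_i=0\le v_i$. □

### B.2 DIRECTION OF BOOTSTRAPPED CREDIT

The level critic solves a random linear recursion. Its values vary exponentially along the chain, so rare long jumps must be controlled. The next lemma does this without requiring accurate coefficients at every level. Its third step is the maximum-principle argument familiar from the Choquet–Deny theorem (Choquet & Deny, 1960).

Let $I$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Limits of random variables are in probability.

**Lemma 2 (Ratio limit).** *Along a sequence with $N\to\infty$, let nonnegative random variables satisfy*

$$n_kV_k=\sum_{j=0}^{N+1-k}W_k(j)V_{k+j}\quad(1\le k\le N),\qquad V_{N+1}=1, \tag{4}$$

*and put $W_k(j)=0$ for larger $j$. Suppose there are constants $n$, $W(j)$, $c,C>0$ and $0<z_0<\rho<1$ such that:*

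- *(i) $n_I\to n$, $W_I(j)\to W(j)$ for each $j$, and $\sum_jW(j)\rho^{-j}=n$;*
- *(ii) $\mathbb E n_k\le C$ and $\mathbb E W_k(j)\le Cz_0^j$ for all $k,j$;*
- *(iii) with probability tending to one, $W_k(1)\ge c$ for all $k$.*

*If $0\le W'_k(j)\le W_k(j)$ and $W'_I(j)\to W'(j)$ for constants $W'(j)$, then*

$$\sum_jW'_I(j)\,V_{I+j}/V_I\ \to\ \sum_jW'(j)\rho^{-j}.$$

*Proof.* The hypotheses imply $W(1)>0$, $W(0)<n$ and $W(j)\le Cz_0^j$. Work on the event in (iii). There $V_k>0$ and $V_{k+1}\le e^{D_k}V_k$, where $D_k=\log(1+n_k/c)$ has uniformly bounded second moment.

*Step 1: a growth bound.* Fix $z\in(z_0,\rho)$ and $M$ with $\sum_{j\le M}W(j)z^{-j}>n$. Call level $k$ *good* if $\sum_{j\le M}W_k(j)z^{-j}>n_k$ and $n_k\le n+1$. Put $b_k=0$ at good levels and $b_k=D_k$ elsewhere. By (i) and Cauchy–Schwarz, $\mathbb E b_I\to0$.

Let $u_k=z^kV_k$ and $m_k=\min(u_k,\dots,u_{k+M-1})$. For good $k$ with $k+M\le N+1$, equation (4) gives $u_k>\min_{0\le j\le M}u_{k+j}$, and hence $m_{k+1}\le m_k$. At every level, $u_{k+1}\le e^{D_k}u_k$. Thus $m_{k+1}\le e^{b_k}m_k$ in both cases.

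To bound $u_l$ for $l\ge k$, iterate this inequality up to $m_{l-M+1}$ and then use the one-step bound inside the last window. If $l<k+M$, use only the one-step bound. With $C_1=(1+(n+1)/c)^M$, this gives

$$u_l\le C_1e^{b_k+\dots+b_{l-1}}u_k.$$

Choose $\eta>0$ with $z_1=ze^{-\eta}>z_0$. At most $\sum_kb_k/\eta$ levels begin an interval on which the average of $b$ exceeds $\eta$, because choosing such intervals greedily from the left covers these levels with disjoint intervals. With probability tending to one, therefore,

$$V_{I+j}\le C_1z_1^{-j}V_I\quad\text{for all }0\le j\le N+1-I. \tag{5}$$

The same holds at $I+i$ for each fixed integer $i$.

*Step 2: passing to the limit.* Under (5), the tail $\sum_{j>J}W_I(j)V_{I+j}/V_I$ is at most $C_1\sum_{j>J}W_I(j)z_1^{-j}$. This bound has expectation $O((z_0/z_1)^J)$, uniformly in $N$.

Equation (4) at $I-1$, together with (5) and $W(0)<n$, shows that $V_{I-1}/V_I$ is tight. Neighboring ratios and their reciprocals are therefore tight. Every subsequential limit in distribution of $(V_{I+i}/V_I)_{i\in\mathbb Z}$ lies in the set $\mathcal R$ of positive sequences satisfying

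$$R_0=1,\qquad nR_i=\sum_{j\ge0}W(j)R_{i+j},\qquad R_{i+j}\le C_1z_1^{-j}R_i\quad(i\in\mathbb Z,\ j\ge0).$$

*Step 3: identifying the limit.* These conditions confine $R_{i+1}/R_i$ to a compact subinterval of $(0,\infty)$. By dominated convergence, $\mathcal R$ is compact in the product topology. It is also closed under shifting and renormalizing.

Let $R\in\mathcal R$ attain $\kappa=\max_{\mathcal R}R_1$. The sequence $\kappa R_i-R_{i+1}$ is nonnegative, satisfies the same linear equation, and vanishes at $i=0$. Since $W(1)>0$, it vanishes at every $i\ge0$. Hence $\sum_jW(j)\kappa^j=n$, which forces $\kappa=1/\rho$. The same argument applies to the minimum of $R_1$.

Thus $\mathcal R$ contains only $R_i=\rho^{-i}$, and $V_{I+j}/V_I\to\rho^{-j}$ for each $j$. The tail bound of Step 2 completes the proof. □

**Theorem 1 (The sign changes at $\gamma/(1+\gamma)$).** *Fix $\lambda<1$ and $p,q_0\in(0,1)$. Let every $p_k=p$, choose $T=T_N$ so that $q\to q_0$, and use the level critic. Let $N,B\to\infty$ at any relative rate, with $B=\infty$ allowed. Then $V_I>0$ with probability tending to one, and:*

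*(a) With selection,*

$$\frac{g_I}{V_I}\to q_0\,\frac{\gamma-\rho}{\rho-\beta},$$

*where $\rho\in(\beta,1)$ and $\rho-\gamma$ has the sign of $p-\gamma/(1+\gamma)$.*

*(b) Without selection, $g_I/V_I\to(1-\gamma)\bar p/p>0$.*

*(c) Under the repaired rule, $g_I/V_I\to(1-q_0)\bar p/p>0$. This also holds for $\lambda=1$.*

The choice $T=\lceil N/p\rceil$ gives $q_0=\frac12$. This is the regime in which Anonymous (2027) proves its linear-versus-constant separation.

*Proof.* Let $n_k$ be the weight of the selected steps at level $k$. Let $W_k(j)$ be the coefficient of $V_{k+j}$ in their total target (3), treating the reward as $V_{N+1}=1$. Then (4) holds. Define $n'_k$ and $W'_k(j)$ using selected advances only, so that (2) reads

$$g_k=\sum_jW'_k(j)V_{k+j}-n'_kV_k.$$

The fraction of successes tends to $q_0$, and each success has a coefficient of at least $\alpha$ at $j=1$. This gives hypothesis (iii) of Lemma 2.

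By the central limit theorem, $(T-N/p)/\sqrt N$ converges. For fixed $j$, an episode therefore leaves level $I+j$ before step $T$ with probability tending to one. On that event, its contributions to the coefficients depend only on $y$ and $L_I,\dots,L_{I+j}$. Given any fixed values of these counts, its success probability still tends to $q_0$.

Each contribution is at most $L_I+1$, which has bounded second moment, so batch variances are $O(1/B)$. The coefficients thus converge to their means in an infinite run with an independent outcome of mean $q_0$.

To compute these means, define

$$\psi(x)=\sum_{l\ge1}\alpha\beta^{l-1}x^l=\frac{\alpha x}{1-\beta x},$$

with value $\infty$ when the series diverges. It is strictly increasing where finite, and $\psi(1/\gamma)=1$.

(a) A level has $\bar p/p$ pauses on average. After any pause, the numbers of advances between successive pauses are independent, with $\Pr(J=j)=\bar pp^j$. Put $\varphi(z)=\mathbb Ez^{-J}$, which equals $\bar p/(1-p/z)$ for $z>p$ and $\infty$ otherwise. With $f=(1-q_0)\bar p/p$, we obtain

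$$n=q_0+f,\qquad \sum_jW(j)z^{-j}=q_0\psi(1/z)+f\psi(\varphi(z)). \tag{6}$$

The sum is finite, continuous and strictly decreasing for $z>z_*=\max\{\beta,\,p/(1-\beta\bar p)\}$. It diverges as $z\downarrow z_*$ and equals $\omega n<n$ at $z=1$. So it equals $n$ at a unique $\rho\in(z_*,1)$.

To check (ii), take $z_0\in(z_*,\rho)$. The bounds for $n_k$ and for $j=0$ follow from $\mathbb E(L_k+1)=1/p$. For $j\ge1$, a success contributes at most $\beta^{j-1}$. A failure's selected steps form a prefix of the pauses of the infinite run, possibly followed by one extra step at the level of the last pause. Its contribution is therefore at most twice that of the infinite run, whose generating function is finite at $z_0$.

Since $n'_I\to q_0$, Lemma 2 gives

$$g_I/V_I\to q_0(\psi(1/\rho)-1)=q_0(\gamma-\rho)/(\rho-\beta).$$

Evaluating (6) at $z=\gamma$ shows that $\rho-\gamma$ has the sign of $\varphi(\gamma)-1/\gamma$. Whether or not $\varphi(\gamma)$ is finite, this is the sign of

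$$\gamma\bar p+\frac p\gamma-1=\frac{1-\gamma}{\gamma}\big((1+\gamma)p-\gamma\big).$$

(b) Now $n=1/p$, and $l$ steps gain a binomial number of levels. Hence $\sum_jW(j)z^{-j}=\psi(\bar p+p/z)/p$. The root satisfies $\bar p+p/\rho=1/\gamma$.

Including the reward term, $\sum_j\mathbb EW_k(j)z^{-j}\le p^{-1}\sum_{l\ge1}\beta^{l-1}(\bar p+p/z)^l$. Because $\beta/\gamma<1$, this is finite for some $z=z_0<\rho$, which gives (ii). For advances, $n'_I\to1$ and $\sum_jW'(j)\rho^{-j}=\alpha/(\rho(1-\lambda))=\gamma/\rho$. The limit is $\gamma/\rho-1=(1-\gamma)\bar p/p$.

(c) If the batch contains a success, backward induction gives $V_k>0$ for all $k$. By (2), $g_I/V_I$ is then the weight of the selected pauses at level $I$, which tends to $f$. □

### B.3 HOW MANY EPISODES THE COMBINATION NEEDS

**Definition 4 (Tabular PPO).** Fix a clipping parameter $\epsilon\in(0,1)$. Each round collects $B<\infty$ episodes, fits the level critic to them, and computes $A_i=G_i-v_i$. It then replaces each $p_k$ by the nearest maximizer $p'\in[0,1]$ of

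$$\hat{\mathbb E}\sum_{i\text{ at level }k}\min\{w_iA_i,\ \mathrm{clip}(w_i,1-\epsilon,1+\epsilon)A_i\},$$

where $w_i=p'/p_k$ for an advance and $w_i=(1-p')/\bar p_k$ for a pause.

**Theorem 2 (Constant separately, exponential together).** *Start tabular PPO in the setting of Theorem 1, with $p\ge\frac12$. There is $c>0$ with the following property. For every $\delta>0$ there are constants $B_0,N_0$ such that, for all $B\ge B_0$ and $N\ge N_0$, each statement below holds with probability at least $1-\delta$.*

*(a) Without selection, or under the repaired rule, one round gives $q\ge1-e^{-cN}$.*

*(b) With selection and the targets (1), one round gives $q\le e^{-cN}$. The policy then stays unchanged for at least $\lfloor e^{cN/2}\rfloor$ further episodes.*

*Proof.* Consider the first round. The objective at level $k$ is concave in $p'$. On $|p'-p|\le\epsilon\bar p$ it is affine, with slope $g_k/(p\bar p)$. Put $p_\pm=p\pm\epsilon\bar p$. Then $g_k>0$ forces $p'\ge p_+$, and $g_k<0$ forces $p'\le p_-$.

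On $[0,(1-\epsilon)p]$, advance ratios are at most $1-\epsilon$ and pause ratios are at least $1+\epsilon$. Every term is nondecreasing there, so the nearest maximizer always satisfies $p'\ge(1-\epsilon)p$.

Choose $\eta>0$ so small that

$$\frac{1-p_+}{p_+}+\frac{\eta}{(1-\epsilon)p}<\frac{\bar p}{p}<(1-\eta)\frac{1-p_-}{p_-}.$$

We have $p\ge\frac12>\gamma/(1+\gamma)$. By Theorem 1 and Markov's inequality, for large $B_0$ and $N_0$ the following holds with probability at least $1-\delta/2$: at least $(1-\eta)N$ levels have $g_k>0$ in case (a), or $g_k<0$ in case (b). Since $S/N\to\bar p/p$, Chernoff bounds for sums of independent geometric variables give both bounds on $q$.

By Lemma 1, a batch without a success has zero advantages and leaves the policy unchanged. In case (b), the probability of a success among the next $\lfloor e^{cN/2}\rfloor$ episodes is thus at most $e^{-cN/2}\le\delta/2$. □

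### B.4 SMALL STEPS DO NOT PREVENT COLLAPSE

We now take $B=\infty$ and follow $\dot\vartheta=g(\vartheta)$. The field is smooth and bounded, so the flow exists for all time. Multiplying it by a positive scalar, as gradient normalization does, changes only the speed along the path.

**Theorem 3 (Collapse from a near-perfect policy).** *Fix $\lambda<1$, an integer $S\ge2$, $\mu>0$ and $\delta\in(0,1)$. Start with $\bar p_k=\mu/N$ for all $k$, so that initial success tends to $\Pr(\mathrm{Poisson}(\mu)\le S)$. Use selection and either critic. For all sufficiently large $N$, the flow has $q\le\delta$ at some finite time.*

The proof compares two rates. Pauses near the goal give pauses on a whole quarter of the chain a large target, and the flow cannot remove the former before it has reinforced the latter.

*Proof.* Suppose $q>\delta$ at all times. Constants $c,C>0$ may depend on $\gamma,\lambda,S,\mu,\delta$, but not on $N$ or time. Put $o_k=\bar p_k/p_k=e^{-\vartheta_k}$.

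We have $q\le\Pr(L_k\le S)\le(S+1)p_k$. Markov's inequality applied to $\exp(-\sum_k\mathbf 1\{L_k\ge1\})$ gives $q\le\exp(S-(1-e^{-1})\sum_k\bar p_k)$. Consequently,

$$\sum_ko_k\le C,\qquad\prod_kp_k\ge c. \tag{7}$$

A failure selects at most $2L_k$ steps at a level $k<N$. At level $N$ it selects at most $L_N\mathbf 1\{L_N\ge2\}$, because selection there requires pauses at both steps $T-1$ and $T$. These bounds have means at most $Ce_k$, where $e_k=o_k$ for $k<N$ and $e_N=o_N^2$.

Let $m=\lfloor N/4\rfloor$, and define

$$U=\sum_{k\le2m}e^{\vartheta_k},\qquad Z=\sum_{j>2m}e_j\gamma^{N-j}.$$

Steps 1 and 2 assume

$$U\le2U(0),\qquad Z\ge\gamma^{N-2m}. \tag{8}$$

*Step 1: bounds on the critic.* Let $V_k^-$ and $V_k^+$ be the smallest and largest values on live histories at level $k$. By Lemma 1, $V_k^+$ also bounds the values on doomed histories. Let $X_k^-$ and $X_k^+$ be the smallest and largest targets at level $k$ in a success, so that $X_N^\pm=1$. Put $Y_k=\sum_{j>k}e_jV_j^+$.

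Take a cell at level $k$ that contains a live history. Let $s$ and $f$ be the weights of its selected steps from successes and failures. Then $f\le Co_ks$. For the level critic, this follows from $s=q>\delta$. For the history critic, (7) gives an immediate advance followed by success conditional probability at least $c$, while a selected failure step at a live history must be a pause.

It follows that $V_k^-\ge X_k^-/(1+Co_k)$. Combining this with $X_k^-\ge\alpha V_{k+1}^-+\beta X_{k+1}^-$ and (7) gives

$$V_k^-\ge c\gamma^{N-k}. \tag{9}$$

The cell's total failure target is at most $fV_k^++Cs\,o_kY_k$. The first term covers later steps at the same level. The second covers higher levels, using the count bounds above and the independence of the $L_j$. At a cell attaining $V_k^+$, the critic equation therefore gives $V_k^+\le X_k^++Co_kY_k$. Together with $X_k^+\le\alpha V_{k+1}^++\beta X_{k+1}^+$, this yields

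$$V_k^+\le\gamma^{N-k}+C\sum_{j\ge k}\gamma^{j-k}o_jY_j. \tag{10}$$

Since $Y_j$ is nonincreasing in $j$, we get $V_k^+\le\gamma^{N-k}+CY_k$. Hence $Y_{k-1}\le(1+Ce_k)Y_k+e_k\gamma^{N-k}$. Iterate from $Y_N=0$ using (7) and (8), and then sum (10) over $k\le2m$. The result is

$$Y_0\le CZ,\qquad\sum_{k\le2m}V_k^+\le CZ. \tag{11}$$

*Step 2: pauses in the second quarter have large targets.* By Cauchy–Schwarz and (8), $\sum_{i\le m}o_i\ge m^2/U\ge c$. For $0\le r\le S$, the probability of exactly $r$ pauses in the first $m$ levels is therefore at least

$$\Big(\prod_{i\le m}p_i\Big)\frac{(\sum_{i\le m}\bar p_i)^r}{r!}\ge c.$$

Fix $k\in(m,2m]$. For $2m<j<N$, consider the event with exactly $S-1$ pauses in the first $m$ levels, one pause at $k$, no other pause before level $j$, and $L_j\ge1$. For $j=N$, require $S-2$ pauses in the first $m$ levels and $L_N\ge2$ instead.

These events are disjoint, each implies failure, and each has probability at least $c\,o_ke_j$. The first pause at $j$ occurs before step $T$, has a live history, and is the next selected step after the pause at $k$. By (9), the pause at $k$ has target at least $c\gamma^{N-j}$.

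The expected total target of the pauses at $k$ is thus at least $c\,o_kZ$. By (2), every level satisfies

$$g_k\le Ce_kV_k^+-c\,o_kZ\,\mathbf 1\{m<k\le2m\}.$$

For large $N$, (11) now gives

$$\dot U=\sum_{k\le2m}\frac{g_k}{o_k}\le-cNZ,\qquad\sum_k\max(g_k,0)\le CZ. \tag{12}$$

*Step 3: the contradiction.* For large $N$, both inequalities in (8) hold strictly at time zero. While they hold, $U$ decreases. Since $0<U\le U(0)\le CN^2$, (12) gives

$$\int_0^tZ\le CN,\qquad\sum_k\max\{\vartheta_k(t)-\vartheta_k(0),0\}\le CN.$$

At each such time, one of the $\lceil\sqrt N\rceil$ levels just below $N$ has $\vartheta_j\le\log(N/\mu)+C\sqrt N$. Hence $Z\ge e^{-C\sqrt N}$, which exceeds $2\gamma^{N-2m}$ for large $N$.

Neither inequality in (8) can therefore become an equality, so both hold forever. But then $Z\ge e^{-C\sqrt N}$ forever, contradicting $\int_0^\infty Z\le CN$. □

### B.5 HOW MUCH BOOTSTRAPPING IS SAFE

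**Definition 5 (Two hesitations).** Let $N\ge4$ and $T=N+1$. Set $p_1=p\in(0,1)$ and $p_{N-1}=\frac12$. All other levels have $p_k=1$.

**Theorem 4 (The safe scale is $\gamma^N$).** *Use selection and either critic.*

*(a) If $1-\lambda\le(1-\gamma)^3\gamma^N/4$, then $g_k\ge0$ for every level, policy, step limit and batch.*

*(b) In Definition 5 with $B=\infty$, we have $g_1<0$ whenever*

$$p(1-\lambda)>7\min(1/p,T)\,\gamma^{N-3}. \tag{13}$$

*In particular, this holds for all $p\in[\frac12,1)$ if $1-\lambda>28\gamma^{N-3}$.*

*(c) In that example, let $\lambda<1$ and learn only $\vartheta_1$, through $\dot\vartheta_1=g_1$. From every initial value,*

$$\limsup_{t\to\infty}q\le\frac{9(N+1)\gamma^{N-3}}{1-\lambda},$$

*whereas always advancing at level 1 gives $q=\frac34$.*

*Proof.* (a) Since $N\gamma^N\le1/(1-\gamma)$, we have $\lambda^N\ge1-N(1-\lambda)\ge\frac34$. By (3), success targets are at least $\beta^N\ge\frac34\gamma^N$. Failure targets are at most $\omega\le(1-\gamma)^2\gamma^N/4$.

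For the history critic, a live cell contains only advances from successes and pauses from failures. The former have larger targets, so the cell's contribution to (2) is nonnegative. Doomed cells contribute zero.

For the level critic, let $s$ be the fraction of successes, and assume $s>0$, since otherwise $g=0$. Let $X_k$ be the common success target at level $k$. Let $f$ be the weight of the selected pauses at $k$ and $P$ their total target. Let $h\le f$ be the weight of selected last steps of failures that advance from $k$. Then

$$g_k=fV_k-P=\frac{fsX_k-(s+h)P}{s+f+h}.$$

One bound is $P\le\omega f$. For a second, let $H$ be the total value of the selected failure steps over all levels. By (3), their total target is at most $\omega H$, and $\sum_kX_k\le(1-\beta)^{-1}+\omega\sum_kV_k$. Advantages sum to zero, so

$$(1-\omega)H\le s\sum_k(X_k-V_k)\le\frac{s}{1-\beta}.$$

Thus $P\le\omega H\le\omega s/(1-\gamma)^2$. The two bounds give

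$$(s+h)P\le\frac{2\omega sf}{(1-\gamma)^2}\le\tfrac12sf\gamma^N\le sfX_k.$$

(b) There are three cases.

- If $L_1=0$, the episode succeeds with probability $\frac34$. A failure selects three steps at level $N-1$.
- If $L_1=1$, it succeeds with probability $\frac12$. A failure selects the pause at level 1, followed by two steps at level $N-1$.
- If $L_1\ge2$, it fails and selects steps only at level 1.

Thus $q=\frac34p+\frac12p\bar p$. At level $N-1$, success targets equal $\gamma$ and all targets are at most $\gamma$. Levels $2,\dots,N-2$ contain no selected failure steps, so success targets at level 1 are at most $\gamma^{N-1}$.

For the level critic, the failure weight at level $N-1$ is $\frac34p+p\bar p\le2q$, so $V_{N-1}\ge\gamma/3$. At level 1, write the total pause target as $P=(f-F)V_1+Q$. Here $0\le F\le f$, and $Q$ collects the terms in $V_{N-1}$. The second case gives $Q\ge p\bar p\gamma^2(1-\lambda)/6$. Solving the critic equation gives

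$$g_1=FV_1-Q=\frac{FqX_1-(q+h)Q}{q+F+h}.$$

Finally, $F\le\mathbb E\min(L_1,T)\le\bar p\min(1/p,T)$. So (13) implies $FX_1<Q$, and $g_1<0$.

For the history critic, the history that reaches level $N-1$ with $L_1=1$ has value $\gamma/2$. The initial cell has success weight $s=\frac34p$, pause weight $f\le\bar p$, and total pause target $P\ge p\bar p\gamma^2(1-\lambda)/4$. Under (13), $P>\frac74\bar p\gamma^{N-1}$. Since $s+f\le1$, this cell contributes at most

$$\frac{s}{s+f}\big(f\gamma^{N-1}-P\big)<-\tfrac9{16}p\bar p\gamma^{N-1}.$$

The cell after one pause has success weight $\frac12p\bar p$, so it contributes at most $\frac12p\bar p\gamma^{N-1}$. All other cells at level 1 are doomed. Hence $g_1<0$.

(c) By (b), the continuous function $g_1$ is negative whenever $p>7T\gamma^{N-3}/(1-\lambda)$. This threshold therefore bounds $\limsup p$. The claim follows from $q\le\frac54p$. □

**Remark 1 (Finite logits and practical settings).** Because $q>0$, the level critic is continuous in the policy near the example. Its negative sign therefore persists when the deterministic levels have large finite logits. With DEAL's settings $\gamma=0.99$ and $\lambda=0.95$, and its LIBERO-Long limit $T=520$, condition (13) holds for every $p\in[0.9,1)$.

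**Remark 2 (The true value function also fails).** In Definition 5, replace the fitted critic by the policy's true discounted value function. At level 1, values and success targets are at most $\gamma^{N-1}$, and doomed histories have value zero. Live pauses there have weight at most $2\bar p$, and their total target is still at least $p\bar p\gamma^2(1-\lambda)/4$. The formula for $g_1$ in Definition 3 gives

$$g_1\le p\bar p\left(\tfrac{13}4\gamma^{N-1}-\tfrac14p\gamma^2(1-\lambda)\right).$$

This is negative when $p(1-\lambda)>13\gamma^{N-3}$, so an exact value function does not remove the shortcut.
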